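# A SHORT CONVERGENCE PROOF FOR AN OUTER QUADRATIC APPROXIMATION METHOD FOR SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taddele, Kumam, Gibali and Kumam proposed a self-adaptive method for the multiple-sets split feasibility problem with multiple output sets in real Hilbert spaces. We give a short proof of their main theorem. For a consistent problem, under their assumptions on the constraint functions and the parameters, the infinite sequence of iterates converges strongly to the minimum-norm solution. The proof uses one inequality and one weak limit. It needs no preliminary bound on the iterates, no auxiliary lemma on real sequences and no case distinction. It also avoids two incorrect steps in the original argument.

**Keywords.** Ball relaxation; Minimum-norm solution; Split feasibility problem; Strong convergence.

**2020 Mathematics Subject Classification.** 47J25, 65K05, 90C25.

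## 1. Introduction

The split feasibility problem of Censor and Elfving [7] asks for a point $x\in C$ with $Tx\in Q$, where $C$ and $Q$ are closed convex sets and $T$ is a bounded linear operator. Byrne [6] solved it by the CQ-algorithm
$$x_{n+1}=P_C\big(x_n-\tau_nT^*(I-P_Q)Tx_n\big).$$
Yang [17] replaced $C$ and $Q$ by half-spaces containing them, and López et al. [11] found step-sizes that do not involve $\|T\|$. Yu, Zhan and Wang [19] used balls in place of half-spaces. Vinh et al. [15] obtained strong convergence to the minimum-norm solution by shrinking towards the origin before projecting.

Versions of the problem with several sets and with several operators are due to Censor et al. [8] and Reich et al. [13]. Taddele et al. [14] combined the two. Given real Hilbert spaces $H,H_1,\dots,H_M$, bounded linear operators $T_j:H\to H_j$, and closed convex sets $C_i\subseteq H$ and $Q_j\subseteq H_j$, they seek a point of
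$$\Omega:=\Big(\bigcap_{i=1}^N C_i\Big)\cap\Big(\bigcap_{j=1}^M T_j^{-1}(Q_j)\Big).\tag{1.1}$$
Their main result [14, Theorem 3.1] states that if $\Omega\ne\emptyset$, then their ball-relaxed method converges strongly to $z=P_\Omega0$ under the assumptions recalled in Section 3.

The difficulty in such theorems is that $a_n=\|x_n-z\|^2$ need not decrease. There are three established ways around it.

- The proof in [14] bounds the iterates, derives two recursions for $a_n$, and joins them by a lemma of He and Yang [10]. Barros et al. [3, Lemma 3.1] use a related sequence lemma for Halpern iterations in $\mathbb R^n$.
- Maingé's technique [12] treats two cases, according to whether $\{a_n\}$ is eventually nonincreasing. A recent instance is [9, Theorem 3.4].
- One can write $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$, where $\alpha_n$ is the shrinking parameter and $b_n$ includes the residual divided by $\alpha_n$, and then apply Xu's lemma [16]. This device, which we recall from [18, 20], is the closest to ours. In its usual form one bounds the iterates, shows that $\limsup b_n$ is finite, passes to a subsequence attaining it, and finds its sign from the variational inequality for $P_\Omega$.

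Short proofs can also be obtained by quoting a general theorem on strongly quasi-nonexpansive sequences, as in [1], but the difficulty then lies in the quoted theorem [2].

Our simplification is to keep the negative term in the identity (2.1) below, which is discarded in [14, (3.4)]. This gives
$$b_n=\|z\|^2-\|w_n\|^2-R_n/\alpha_n,$$
where $w_n$ is the point being projected and $R_n\ge0$ is a residual. Both variable terms have the same sign. Hence the single inequality $b_n>\varepsilon$ says that $w_n$ is bounded, is nearly feasible, and is shorter than $z$ by a fixed amount. If this happened infinitely often, a weak limit would be a solution shorter than $z$. The boundedness step, the second recursion, the sequence lemma and the variational inequality for $P_\Omega$ all become unnecessary.

The individual ingredients are classical. Comparing the norm of a weak limit with $\|z\|$ is familiar from Tikhonov regularization and from Haugazeau-type methods [4]. Lemma 2.1 is the standard argument for relaxed projections [17, 19]. The product estimate that ends our proof is the one behind Xu's lemma.

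Section 2 collects the elementary facts that we need. Section 3 states the method and proves the theorem. Section 4 gives two small examples concerning the proof and the stopping test in [14].

## 2. Preliminaries

Let $X$ be a real Hilbert space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. We use the following textbook facts [5]. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, bounded linear operators preserve weak convergence, and the norm is weakly lower semicontinuous. For $u,v\in X$ and $t\in[0,1]$,
$$\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2.\tag{2.1}$$
If $K\subseteq X$ is closed and convex, $z\in K$ and $u\in X$, then the metric projection $P_K$ satisfies
$$\langle u-P_Ku,\,u-z\rangle\ge\|u-P_Ku\|^2,\tag{2.2}$$
or equivalently
$$\|P_Ku-z\|^2\le\|u-z\|^2-\|u-P_Ku\|^2.\tag{2.3}$$

**Definition 2.1.** Let $\lambda\ge0$. A function $h:X\to\mathbb R$ is *$\lambda$-strongly convex* if $h-\frac\lambda2\|\cdot\|^2$ is convex. Its *subdifferential* $\partial h(u)$ is the set of all $\xi$ such that $h(v)\ge h(u)+\langle\xi,v-u\rangle$ for every $v\in X$. For $\xi\in\partial h(u)$, we define the closed convex set
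$$B_h(u,\xi):=\Big\{v\in X:\ h(u)+\langle\xi,v-u\rangle+\frac\lambda2\|v-u\|^2\le0\Big\}.$$

**Lemma 2.1.** *Let $h$ be $\lambda$-strongly convex, with $\partial h$ nonempty at every point and bounded on bounded sets.*

1. *Each set $B_h(u,\xi)$ contains $\{v:h(v)\le0\}$.*
2. *If $u_n\rightharpoonup p$, $\xi_n\in\partial h(u_n)$, $v_n\in B_h(u_n,\xi_n)$ and $u_n-v_n\to0$, then $h(p)\le0$.*

*Proof.* (1) For $t\in(0,1)$, strong convexity and (2.1) give
$$\langle\xi,v-u\rangle\le\frac{h(u+t(v-u))-h(u)}{t}\le h(v)-h(u)-\frac\lambda2(1-t)\|v-u\|^2.$$
Let $t\to0$.

(2) Choose $\zeta\in\partial h(p)$. Then
$$h(p)+\langle\zeta,u_n-p\rangle\le h(u_n)\le\|\xi_n\|\,\|u_n-v_n\|.$$
Since $\{u_n\}$ is bounded, so is $\{\xi_n\}$. Let $n\to\infty$. □

## 3. Main Result

Throughout, $i$ ranges over $1,\dots,N$ and $j$ over $1,\dots,M$. As in [14], the sets in (1.1) have the form
$$C_i=\{x\in H:c_i(x)\le0\},\qquad Q_j=\{y\in H_j:q_j(y)\le0\},$$
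and we make the following assumption.

**(SA)** The functions $c_i$ and $q_j$ are strongly convex with moduli $\lambda_i\ge0$ and $\varpi_j\ge0$. Their subdifferentials are nonempty at every point and bounded on bounded sets.

Positive moduli give balls in the algorithm below, and zero moduli give the half-space variant. The value $+\infty$ is formally allowed in [14], but a proper function with a subgradient at every point is real-valued.

**Algorithm 1** (Taddele et al. [14]).

**Step 0.** Take $x_0\in H$ and sequences $\{\rho_n\}\subset(0,2)$ and $\{\alpha_n\}\subset(0,1)$ with
$$\textbf{(A1)}\ \ \liminf_{n\to\infty}\rho_n(2-\rho_n)>0,\qquad\textbf{(A2)}\ \ \alpha_n\to0,\quad\sum_{n=0}^\infty\alpha_n=\infty.$$
Take weights $\beta_j>0$ and $\delta_i^n\ge\delta>0$ with $\sum_j\beta_j=1$ and $\sum_i\delta_i^n=1$.

**Step 1.** For $n=0,1,\dots$, pick $\xi_{i,n}\in\partial c_i(x_n)$ and $\eta_{j,n}\in\partial q_j(T_jx_n)$, and form the sets
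$$C^*_{i,n}=B_{c_i}(x_n,\xi_{i,n}),\qquad Q^*_{j,n}=B_{q_j}(T_jx_n,\eta_{j,n}).$$
Compute
$$r_{j,n}=(I-P_{Q^*_{j,n}})T_jx_n,\qquad f_n=\sum_j\beta_j\|r_{j,n}\|^2,\qquad g_n=\sum_j\beta_jT_j^*r_{j,n}.$$
With $\Theta_n=\max\{1,\|g_n\|\}$ and $\tau_n=\rho_nf_n/\Theta_n^2$, set
$$y_n=x_n-\tau_ng_n,\qquad w_n=(1-\alpha_n)y_n,\qquad v_{i,n}=P_{C^*_{i,n}}w_n,\qquad x_{n+1}=\sum_i\delta_i^nv_{i,n}.$$

**Remark 3.1.** This is the iteration of [14], with names given to the intermediate points. The convergence theorem concerns the infinite sequence $\{x_n\}$, so we omit the instruction to stop when $x_{n+1}=x_n$. Example 4.2 shows that this test does not certify a solution.

### 3.1. Convergence Analysis

Define the residual
$$R_n:=(1-\alpha_n)\rho_n(2-\rho_n)\Big(\frac{f_n}{\Theta_n}\Big)^2+\sum_i\delta_i^n\|w_n-v_{i,n}\|^2\ \ge0.$$

**Lemma 3.1.** *Assume (SA) and let $z\in\Omega$. Then, for every $n\ge 0$,*
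$$\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+\alpha_n\big(\|z\|^2-\|w_n\|^2\big)-R_n.\tag{3.1}$$

*Proof.* By Lemma 2.1(1), $z\in C^*_{i,n}$ and $T_jz\in Q^*_{j,n}$. In particular, all the projections are defined. By (2.2),
$$\langle g_n,x_n-z\rangle=\sum_j\beta_j\langle r_{j,n},T_jx_n-T_jz\rangle\ge f_n,$$
and therefore
$$\|y_n-z\|^2\le\|x_n-z\|^2-2\tau_nf_n+\tau_n^2\Theta_n^2=\|x_n-z\|^2-\rho_n(2-\rho_n)\Big(\frac{f_n}{\Theta_n}\Big)^2.$$
By (2.1) with $u=y_n-z$, $v=-z$ and $t=\alpha_n$,
$$\|w_n-z\|^2=(1-\alpha_n)\|y_n-z\|^2+\alpha_n\|z\|^2-\alpha_n(1-\alpha_n)\|y_n\|^2.$$
By convexity of $\|\cdot\|^2$ and (2.3),
$$\|x_{n+1}-z\|^2\le\sum_i\delta_i^n\|v_{i,n}-z\|^2\le\|w_n-z\|^2-\sum_i\delta_i^n\|w_n-v_{i,n}\|^2.$$
Combine the last three displays and use $(1-\alpha_n)\|y_n\|^2\ge\|w_n\|^2$. □

**Theorem 3.1** ([14, Theorem 3.1]). *Assume (SA) and $\Omega\ne\emptyset$. Then every sequence $\{x_n\}$ generated by Algorithm 1, with parameters as in Step 0, converges strongly to $P_\Omega0$.*

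*Proof.* Put $z=P_\Omega0$ and $a_n=\|x_n-z\|^2$, and fix $\varepsilon>0$. We claim that for all large $n$,
$$a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon).\tag{3.2}$$

Suppose that (3.2) fails on an infinite set $J$ of indices. By (3.1),
$$\|w_n\|^2+\frac{R_n}{\alpha_n}<\|z\|^2-\varepsilon\qquad(n\in J).\tag{3.3}$$
After passing to an infinite subset of $J$, we may assume that $w_n\rightharpoonup p$ along $J$, where $\|p\|^2\le\|z\|^2-\varepsilon$. We show that $p\in\Omega$, taking all limits along $J$.

By (3.3), $R_n\le\alpha_n\|z\|^2\to0$. Hence (A1), $\alpha_n\to0$ and $\delta_i^n\ge\delta$ give
$$\frac{f_n}{\Theta_n}\to0\qquad\text{and}\qquad w_n-v_{i,n}\to0\quad\text{for every }i.\tag{3.4}$$
It follows that
$$\|x_n-w_n\|\le\tau_n\|g_n\|+\alpha_n\|y_n\|\le\frac{2f_n}{\Theta_n}+\frac{\alpha_n}{1-\alpha_n}\|z\|\to0.$$
Thus $x_n\rightharpoonup p$ and $x_n-v_{i,n}\to0$. Since $v_{i,n}\in C^*_{i,n}$, Lemma 2.1(2) gives $c_i(p)\le0$ for every $i$.

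Since $T_jz\in Q^*_{j,n}$, we have $\|r_{j,n}\|\le\|T_jx_n-T_jz\|$, so $\Theta_n$ is bounded on $J$. Now (3.4) gives $f_n\to0$, that is, $r_{j,n}\to0$ for every $j$. Lemma 2.1(2), applied to $T_jx_n\rightharpoonup T_jp$ and the points $T_jx_n-r_{j,n}\in Q^*_{j,n}$, gives $q_j(T_jp)\le0$.

So $p\in\Omega$ and $\|p\|<\|z\|$, contrary to the definition of $z$. Hence (3.2) holds for all $n$ from some index $m$ on. Iterating it yields
$$a_{n+1}-\varepsilon\le(a_m-\varepsilon)\prod_{k=m}^n(1-\alpha_k)\qquad(n\ge m).$$
The product tends to $0$ because $\sum_k\alpha_k=\infty$. Therefore $\limsup_n a_n\le\varepsilon$. Since $\varepsilon>0$ was arbitrary, $x_n\to z$. □

The special cases in [14, Corollary 3.1 and Theorems 3.2 and 3.3] follow by choosing $N$, $M$ and the operators $T_j$ accordingly. The same proof also allows the weights $\delta_i^n$ and the parameters $\rho_n$ to degenerate slowly. A similar condition for a Halpern gradient method appears in [9, (2.8)].

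**Corollary 3.1.** *Theorem 3.1 remains true if (A1) and the bound $\delta_i^n\ge\delta$ are replaced by*
$$\frac{\alpha_n}{\rho_n(2-\rho_n)}\to0,\qquad\delta_i^n>0\ \text{ and }\ \frac{\alpha_n}{\delta_i^n}\to0\ \text{ for every }i,$$
*and all other assumptions are kept.*

*Proof.* The two replaced assumptions were used only to deduce (3.4) from $R_n\le\alpha_n\|z\|^2$. By the definition of $R_n$, the new assumptions also give (3.4). □

## 4. Numerical Examples

Both examples are computed exactly, and neither is needed for the proof. In both, $H=H_1=\mathbb R$, $M=1$ and $T_1=I$. The constraint functions are monic quadratics and all moduli equal $2$, so the approximating sets coincide with the original ones.

**Example 4.1.** The derivation of (3.15) in [14] uses $\|x_{n+1}-x_n\|\le\|w_n-x_n\|$. The derivation of (3.16) there uses $x_{n+1}\in C^*_{i,n}$ for every $i$. Both statements can fail.

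Let $N=2$, $c_1(x)=q_1(x)=x^2-9$ and $c_2(x)=(x-2)^2-1$, so that $C_1=Q_1=[-3,3]$ and $C_2=[1,3]$. Take $\delta_1^n=\delta_2^n=\frac12$ and $x_0=0$. By induction,
$$x_{n+1}=\tfrac12\big(1+(1-\alpha_n)x_n\big)\in[0,1),$$
so $x_{n+1}\notin C^*_{2,n}$ for every $n$. Moreover, $|x_1-x_0|=\frac12>0=|w_0-x_0|$. Our proof needs neither statement, because it works with the individual projections $v_{i,n}$, whose distances from $w_n$ are part of $R_n$.

**Example 4.2.** Let $N=1$, $c_1(x)=x^2-9$ and $q_1(y)=(y-2)^2-1$, so that $\Omega=[1,3]$. Take $x_0=\frac12$, $\rho_0=1$ and $\alpha_0=\frac15$. Then
$$g_0=-\tfrac12,\qquad\tau_0=\tfrac14,\qquad y_0=\tfrac58,\qquad x_1=w_0=\tfrac12.$$
Thus $x_1=x_0\notin\Omega$, and the iteration should not be stopped merely because two consecutive iterates agree. If it is continued with parameters as in Step 0, it converges to $1$ by Theorem 3.1.
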